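# Estimating Networks That Jump at Every Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a time-varying Gaussian graphical model on $p$ nodes that is observed once per time point, and whose graph and edge weights may both change arbitrarily at every step. The precision matrices are only required to have eigenvalues in $[1,\kappa]$ and nonzero entries of magnitude at least $\theta$. We prove that the law of the observations determines the law of the hidden sequence of graphs, although it does not determine the law of the precision matrices. We then construct an explicit estimator of the fraction of time for which each edge is present and of the rate at which it switches. If no node has more than $D$ distinct neighbors over the whole series, the minimax sample size for accuracy $\varepsilon$ is
$$
(D/\varepsilon)^{\exp\{(1+o(1))\,\pi(\kappa-1)/(2\theta)\}}\,\log p\qquad(\theta\to0),
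$$
uniformly in $p$, $D$ and $\varepsilon\le 1/24$. The upper bound rests on complex polynomial approximation, and the matching lower bound on unique continuation for the wave equation.

## 1 Introduction

Many networks, such as those of gene regulation or brain connectivity, rewire while they are being measured. Their edges are not observed. One records the states of the nodes, often only once per time point. The standard model for such data consists of independent observations
$$
x_i\sim\mathcal N_p(0,\Omega_i^{-1}),\qquad i\in[n],\tag{1}
$$
where the graph $G_i$ joins $a$ and $b$ when the $(a,b)$ entry of $\Omega_i$ is nonzero.

Kolar and Xing (2010) identified the main difficulty: each distribution may be seen only once. They overcame it by assuming that $\Omega_i$ is constant on a few long blocks. Later work carried the piecewise constant model to high dimensions (Gibberd and Roy, 2017; Bybee and Atchadé, 2018; Bai and Safikhani, 2022). Other work assumes smooth variation (Zhou et al., 2008) or several samples per time point (see Fattahi and Gómez, 2021, for both settings). The survey of Tsai et al. (2021) describes assumptions on the dynamics as what makes estimation possible.

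We ask what can be learned without them. Each $\Omega_i$ may be any element of
$$
\mathcal A_p=\{\Omega:\ I\preceq\Omega\preceq\kappa I,\ \text{ and }\ \omega_{ab}=0\text{ or }|\omega_{ab}|\ge\theta\ \text{ for all }a\ne b\},
$$
so every block may have length one. No individual graph or jump can then be recovered with vanishing error. We show that the statistics of the rewiring can be. Write $\chi_{ab}(\Omega)=\mathbb 1\{\omega_{ab}\ne0\}$, and define the *activity* and the *jump rate* of a pair by
$$
\alpha_{ab}=\frac1n\sum_{i=1}^n\chi_{ab}(\Omega_i),\qquad
\nu_{ab}=\frac1n\sum_{i=1}^{n-1}\mathbb 1\{\chi_{ab}(\Omega_i)\ne\chi_{ab}(\Omega_{i+1})\}.
$$
We prove three results.

1. The joint law of graphs and observations is identifiable (Theorem 2). For fixed $p$, individual graphs can therefore be predicted asymptotically as well as by the best single-snapshot rule (Corollary 3).
2. All activities and jump rates can be estimated at a polynomial rate, even when $p\gg n$ (Theorem 5).
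3. The exponent in the sample complexity is $\exp\{(1+o(1))\pi(\kappa-1)/(2\theta)\}$. It is optimal as a power of the accuracy and as a power of the degree (Theorem 7).

The closest earlier work concerns a single graph shared by heterogeneous samples. Tran et al. (2017) require known blocks of identically distributed observations, longer than three times the degree. Zhang et al. (2020) allow one observation per distribution, but require the average covariance to be close to the inverse of a sparse matrix. Both estimate the union of the supports. Classical identifiability theorems for Gaussian mixtures (Yakowitz and Spragins, 1968; Bruni and Koch, 1985) restrict the mixing distribution so that it can be recovered. Here it cannot be recovered (§4). To our knowledge, neither identifiability nor consistency was known for graphs that change arbitrarily.

Several of our tools come from elsewhere. Averaging a nearly unbiased indicator is how Jin (2008) estimates a proportion of nonzero means. Wu and Yang (2019) use polynomial approximation across a gap to estimate a support size. The duality between approximation and two-prior lower bounds appears in Lepski et al. (1999) and Polyanskiy and Wu (2019), and Moitra and Saks (2013) combine such a duality with complex analysis. Our search over sets of nodes follows Bresler et al. (2013) and Misra et al. (2017). Lemma 8 adapts Mittag-Leffler's construction of an entire function bounded outside a half-strip. Lemma 9 is a stability estimate for a problem of the kind studied by John (1960).

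The estimator is described in §2 and the results are stated in §3. Examples that mark the limits of identifiability are in §4, and §5 concludes. Proofs are in §6, with two analytic lemmas in the Appendix.

### Notation schemes

We write $[n]=\{1,\dots,n\}$, and $\mathrm i$ for the imaginary unit. The density, expectation and graph of $\mathcal N(0,\Omega^{-1})$ are $\phi_\Omega$, $\mathbb E_\Omega$ and $G(\Omega)$. Throughout, $\kappa>1$ is fixed,
$$
R=\frac{\kappa-1}2,\qquad\Lambda=e^{\pi R/\theta},
$$
and $\theta\le\min(1/8,R/2)$. Decreasing $\theta$ only enlarges $\mathcal A_p$. Positive constants $c,C$ may change between lines and depend only on $\kappa$ unless stated otherwise. The set $\mathcal A_p$ is compact, and each $\chi_{ab}$ is continuous on it.

## 2 Graph estimation via a nearly unbiased edge indicator

Fix a pair $a\neq b$. We seek a function of one observation whose expectation is close to $\chi_{ab}(\Omega)$ for every $\Omega\in\mathcal A_p$. Set
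$$
w(\Omega)=\tfrac12(\omega_{aa}-\omega_{bb})+\mathrm i\,\omega_{ab}.
$$
The eigenvalues of the $\{a,b\}$ block of $\Omega$ differ by $2|w(\Omega)|$. Hence $w(\Omega)$ lies in
$$
\mathcal K=\{w:\ |w|\le R,\ \text{ and }\ \operatorname{Im}w=0\text{ or }|\operatorname{Im}w|\ge\theta\}.
$$
For each $L\ge1$, Lemma 8 constructs a polynomial $P(w)=\sum_{j\le N}P_jw^j$ with
$$
|P(w')-\mathbb 1\{\operatorname{Im}w\ne0\}|\le e^{-L}\qquad\text{whenever }w\in\mathcal K,\ |w'-w|\le\theta^2.\tag{2}
$$
From it we form the differential operator
$$
T=\sum_{j=0}^N(-1)^j\frac{j!}{(2j)!}\,P_j\,\Big(\frac{\partial}{\partial x_a}+\mathrm i\frac{\partial}{\partial x_b}\Big)^{2j}.
$$
This operator nearly preserves the densities that have the edge and nearly annihilates the others.

**Lemma 1.** *Let $\gamma=2\kappa^4\theta^{-4}$ and $\Omega\in\mathcal A_p$. Let $\bar S$ consist of $a$, $b$ and their neighbors in $G(\Omega)$. For all $x\in\mathbb R^p$,*
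$$
|T\phi_\Omega(x)-\chi_{ab}(\Omega)\phi_\Omega(x)|\le\exp\Big(-L+\gamma\max_{c\in\bar S}x_c^2\Big)\phi_\Omega(x).
$$

The bound deteriorates for large $x$, so we use a cutoff. For $r>0$ and standard normal $Z$, let $g(z)=\mathbb P(|z+Z/\sqrt{8\gamma}|\le r)$. For $U\subseteq[p]\setminus\{a,b\}$, define
$$
\Psi(x_a,x_b)=\operatorname{Re}T[g(x_a)g(x_b)],\qquad
\psi_U(x)=\Psi(x_a,x_b)\,\mathbb 1\{|x_c|\le r\text{ for all }c\in U\}.
$$

### 2.1 Numerical procedure

Let $D$ bound the maximum degree of the union graph $\bigcup_iG_i$. Put
$$
\hat\alpha(U)=\frac1n\sum_{i=1}^n\psi_U(x_i),\qquad
\hat\nu(U)=\frac1n\sum_{i=1}^{n-1}\big\{\psi_U(x_i)+\psi_U(x_{i+1})-2\psi_U(x_i)\psi_U(x_{i+1})\big\}.
$$
With $S,S'$ ranging over subsets of $[p]\setminus\{a,b\}$ of size at most $2D$, choose
$$
\hat S\in\arg\min_S\max_{S'}|\hat\alpha(S\cup S')-\hat\alpha(S)|,\tag{3}
$$
and set $\hat\alpha_{ab}=\hat\alpha(\hat S)$. Define $\hat\nu_{ab}$ in the same way from $\hat\nu$.

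The search costs $np^{O(D)}$ operations. When $D=p-1$, it can be skipped by taking $U=[p]\setminus\{a,b\}$. All pairs together then need $O(np^2)$ evaluations of $\Psi$.

### 2.2 Tuning parameter selection

For a target accuracy $\varepsilon\le1/2$, take
$$
r^2=4\log\frac{80(4D+2)}{\varepsilon},\qquad L=4\gamma r^2+\log\frac{40}\varepsilon.\tag{4}
$$

## 3 Theoretical results

The positive results follow from Lemma 1 by integration by parts. For the lower bound, we first reduce estimation to the construction of a bounded, nearly unbiased indicator. The expectation of any such statistic, suitably normalized, solves a wave equation in the entries of $\Omega$. This limits how quickly it can pass from $0$ to $1$.

### 3.1 Assumptions

**A1.** The eigenvalues of every $\Omega_i$ lie in $[1,\kappa]$.

**A2.** Every nonzero off-diagonal entry of every $\Omega_i$ has magnitude at least $\theta$.

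Together these say that $\Omega_i\in\mathcal A_p$. They correspond to the eigenvalue and minimum coefficient assumptions of Kolar and Xing. We do not need their assumptions on variances, incoherence or block lengths.

**A3.** The union graph $\bigcup_iG_i$ has maximum degree at most $D$, where $1\le D\le p-1$.

Assumption A3 is vacuous for $D=p-1$, and it is not used in §3.2.

### 3.2 Identifiability of the graph process

**Theorem 2.** *Let $(\Omega_1,\dots,\Omega_n)$ have an arbitrary joint distribution on $\mathcal A_p^n$, and let (1) hold conditionally on it. Then the law of $(x_1,\dots,x_n)$ determines the joint law of $(G_1,\dots,G_n,x_1,\dots,x_n)$.*

In particular, the law of the number and positions of structural jumps is identifiable. So is the conditional law of the graphs given the data. This yields a guarantee for individual time points, in the compound sense of Robbins (1951).

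**Corollary 3.** *Fix $p$, $\kappa$ and $\theta$. There are estimators $\hat G_1,\dots,\hat G_n$ such that, as $n\to\infty$ and uniformly over sequences in $\mathcal A_p^n$,*
$$
\frac1n\sum_i\mathbb P(\hat G_i\ne G_i)\le\inf_{\varrho}\frac1n\sum_i\mathbb P(\varrho(x_i)\ne G_i)+o(1).
$$
*The infimum is over all maps $\varrho$ from $\mathbb R^p$ to graphs, including maps chosen with knowledge of $\Omega_1,\dots,\Omega_n$.*

### 3.3 Convergence of the activities and jump rates

**Lemma 4.** *With the choice (4), $\sup|\Psi|\le(D/\varepsilon)^{C\theta^{-7}\Lambda}$. Moreover, let $\Omega\in\mathcal A_p$, and let $U$ have size at most $4D$ and contain all other neighbors of $a$ and $b$ in $G(\Omega)$. Then*
$$
|\mathbb E_\Omega\psi_U-\chi_{ab}(\Omega)|\le\varepsilon/20.
$$

**Theorem 5.** *Assume (1) and A1–A3. Let $\varepsilon\le1/2$ and $\delta\in(0,1)$. If*
$$
n\ge(D/\varepsilon)^{C\theta^{-7}\Lambda}\log(p/\delta),
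$$
*then, with probability at least $1-\delta$, all pairs satisfy $|\hat\alpha_{ab}-\alpha_{ab}|\le\varepsilon$ and $|\hat\nu_{ab}-\nu_{ab}|\le\varepsilon$.*

For fixed $D$, $\theta$ and $\varepsilon$, the dimension may thus be exponential in $n$. With no restriction on the union graph, polynomially many observations in $p$ suffice. The theorem also applies to any time window, so it gives local activities and jump rates.

### 3.4 Optimality of the exponent

Let $n^*$ be the least integer with the following property. For every $n\ge n^*$, some possibly randomized estimator achieves $\max_{a\ne b}|\hat\alpha_{ab}-\alpha_{ab}|\le\varepsilon$ with probability at least $3/4$, under every sequence satisfying A1–A3.

**Lemma 6.** *Let $\eta\in(0,1)$, and let $\theta$ be small enough in terms of $\kappa$ and $\eta$. Let $k\ge2$ and $0<\varepsilon_1\le1/4$. If a bounded measurable $\psi$ on $\mathbb R^k$ satisfies $|\mathbb E_\Omega\psi-\chi_{12}(\Omega)|\le\varepsilon_1$ for all $\Omega\in\mathcal A_k$, then*
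$$
\sup|\psi|>(k/\varepsilon_1)^{\Lambda^{1-\eta}}.
$$

**Theorem 7.** *For every $\eta\in(0,1)$ there is $\theta_0(\kappa,\eta)>0$ such that, for all $\theta\le\theta_0$, $1\le D\le p-1$ and $\varepsilon\le1/24$,*
$$
(D/\varepsilon)^{\Lambda^{1-\eta}}\log p\ \le\ n^*\ \le\ (D/\varepsilon)^{\Lambda^{1+\eta}}\log p .
$$
*The same bounds hold for the jump rates.*

Taking $D=p-1$ shows that logarithmic dependence on $p$ is impossible without a bound on the union graph. For fixed $p$ and $\varepsilon$, the theorem gives
$$
\log\log n^*\sim\frac{\pi(\kappa-1)}{2\theta}.
$$
Long constant blocks allow edges as weak as $\sqrt{\log n/n}$. Without them, the threshold has order $1/\log\log n$.

## 4 Examples

**The precision matrices are not identifiable.** For $p=2$ and small $h>0$, consider
$$
\Omega(t)=\Omega_0+h\begin{pmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{pmatrix},\qquad\Omega'(t)=\Omega_0+h\cos t\,I .
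$$
For fixed $x$ and uniform $t\in[0,2\pi]$, the variables $x^\top\Omega(t)x$ and $x^\top\Omega'(t)x$ have the same law. So the two mixtures coincide when $t$ is drawn with density proportional to $\det\Omega(t)^{-1/2}$ and $\det\Omega'(t)^{-1/2}$, respectively. If $\Omega_0$ is an interior point of $\mathcal A_2$, both families lie in $\mathcal A_2$.

**A2 cannot be dropped.** Take $\Omega_0=\frac{1+\kappa}2I$ above. The first mixture has an edge almost surely, and the second never does.

**Theorem 2 fails for Ising models.** In the zero-field chain $1-2-3$, the signs $x_1x_2$ and $x_2x_3$ are independent. Let each be $+1$ with probability $q$, where $q$ is uniform on $\{0.6,0.9\}$. The mixture gives the four sign patterns probabilities $0.585$, $0.165$, $0.165$ and $0.085$. This is exactly a zero-field Ising model on the triangle, with all three couplings above $0.15$.

## 5 Conclusion

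A Gaussian network need not stay still for its rewiring to be estimable. Bounded eigenvalues and a minimum edge strength identify the law of the graph process, and they give polynomial rates for activities and jump rates.

The price is very large, and Theorem 7 shows that no method avoids it. The results should therefore be read as a statement of statistical limits and as a measure of what temporal assumptions buy. Two questions remain open: the lower-order terms of the exponent, and whether the search (3) can be replaced by a procedure whose power of $p$ does not grow with $D$.

## 6 Proofs

### 6.1 Proof of Lemma 1

Let $v=e_a+\mathrm ie_b$, $\ell=v^\top\Omega x$ and $w=w(\Omega)=v^\top\Omega v/2$. Then
$$
\phi_\Omega(x+\zeta v)=\phi_\Omega(x)\,e^{-\zeta\ell-\zeta^2w}.
$$
Comparing coefficients of $\zeta^{2j}$ gives
$$
\frac{(\partial_a+\mathrm i\partial_b)^{2j}\phi_\Omega}{(2j)!}=\phi_\Omega\sum_{l=0}^j\frac{\ell^{2l}}{(2l)!}\frac{(-w)^{j-l}}{(j-l)!}.
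$$
Summing over $j$, we obtain
$$
T\phi_\Omega=\phi_\Omega\sum_{l\ge0}\frac{(-\ell^2)^l}{(2l)!}P^{(l)}(w).
$$
By (2) and Cauchy's inequality, the $l$-th derivative of $P-\chi_{ab}(\Omega)$ at $w$ has modulus at most $e^{-L}\,l!\,\theta^{-2l}$. Since $l!/(2l)!\le1/l!$,
$$
|T\phi_\Omega-\chi_{ab}(\Omega)\phi_\Omega|\le e^{-L+|\ell|^2/\theta^2}\phi_\Omega .
$$
Every nonzero entry of $\Omega$ has magnitude at least $\theta$. So $\sum_c|\omega_{ac}|\le\theta^{-1}\sum_c\omega_{ac}^2\le\kappa^2/\theta$, and likewise for row $b$. Hence $|\ell|^2\le2\kappa^4\theta^{-2}\max_{c\in\bar S}x_c^2$. ∎

### 6.2 Proof of Theorem 2

Let $\mathcal V$ be the closure in $C(\mathcal A_p)$ of the linear space of functions $\Omega\mapsto\mathbb E_\Omega f$, with real $f\in C_c^\infty(\mathbb R^p)$. For such an $f$, integration by parts gives $\mathbb E_\Omega[Tf]=\int f\,T\phi_\Omega$. By Lemma 1,
$$
\mathbb E_\Omega[\operatorname{Re}Tf]\to\chi_{ab}(\Omega)\,\mathbb E_\Omega f\qquad\text{uniformly on }\mathcal A_p\text{ as }L\to\infty .
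$$
Thus $\mathcal V$ is invariant under multiplication by each $\chi_{ab}$ and each $1-\chi_{ab}$. It is therefore invariant under multiplication by $\mathbb 1\{G(\Omega)=H\}$, for every graph $H$.

Given graphs $H_i$ and functions $f_i\in C_c^\infty$, choose $f_{i,l}\in C_c^\infty$ with $\mathbb E_\Omega f_{i,l}\to\mathbb 1\{G(\Omega)=H_i\}\mathbb E_\Omega f_i$ uniformly. These choices do not depend on the law of the $\Omega_i$. By conditional independence,
$$
\mathbb E\prod_i\mathbb 1\{G_i=H_i\}f_i(x_i)=\lim_{l\to\infty}\mathbb E\prod_if_{i,l}(x_i).
$$
The right side depends only on the law of the observations, and the left sides determine the joint law. ∎

### 6.3 Proof of Corollary 3

For a probability measure $\mu$ on $\mathcal A_p$, let $P_\mu$ be the corresponding Gaussian mixture. Put
$$
f_{\mu,H}=\int\mathbb 1\{G(\Omega)=H\}\phi_\Omega\,d\mu,\qquad\Delta(\mu,\mu')=\sum_H\|f_{\mu,H}-f_{\mu',H}\|_1 .
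$$
Take a measure-determining sequence of continuous functions $g_l$ bounded by $1$, and let $d(P,P')=\sum_l2^{-l}|Pg_l-P'g_l|$.

By dominated convergence, $\Delta(\mu,\mu')$ and $d(P_\mu,P_{\mu'})$ are continuous on the weakly compact set of pairs $(\mu,\mu')$. By Theorem 2, the first vanishes wherever the second does. Hence $\Delta\to0$ uniformly as $d\to0$.

Split $[n]$ into two parts by fair coin flips. Let $\mu_0$, $\mu_1$ and $\mu_2$ be the empirical measures of the $\Omega_i$ over $[n]$ and over the two parts. Let $\hat\mu_j$ minimize, to within $1/n$, the distance $d$ from $P_\mu$ to the empirical law of the observations in part $j$. By Chebyshev's inequality, the five resulting mixtures are within distance $O_P(n^{-1/2})$ of each other, uniformly over sequences. So all their $\Delta$-distances tend to zero in probability, and also in mean because $\Delta\le2$.

The error of a rule $\varrho$ under $\mu$ is $1-\sum_H\int_{\{\varrho=H\}}f_{\mu,H}$. It changes by at most $\Delta(\mu,\mu')$ when $\mu$ is replaced by $\mu'$, and it is minimized by $\varrho=\arg\max_Hf_{\mu,H}$. Apply to each part the rule fitted on the other. Given the split, that rule is independent of the observations it classifies, and the claim follows. ∎

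### 6.4 Proofs of Lemma 4 and Theorem 5

*Bias.* Let $g_U(x)=g(x_a)g(x_b)\mathbb 1\{|x_c|\le r\text{ for all }c\in U\}$. Integration by parts in $x_a$ and $x_b$ gives $\mathbb E_\Omega\psi_U=\operatorname{Re}\int g_U\,T\phi_\Omega$.

For $|z|\ge2r$, the Gaussian tail bound gives $g(z)\le e^{-\gamma z^2}$. Hence $g_U(x)\exp(\gamma\max_{c\in\bar S}x_c^2)\le e^{4\gamma r^2}$ everywhere. Also $1-\mathbb E_\Omega g_U\le2(4D+2)e^{-r^2/4}$, by a union bound over Gaussian variables of variance at most $2$. Lemma 1 and (4) now give
$$
|\mathbb E_\Omega\psi_U-\chi_{ab}(\Omega)|\le e^{-L+4\gamma r^2}+2(4D+2)e^{-r^2/4}=\varepsilon/20 .
$$

*Size.* With $\mathrm{He}_j$ the Hermite polynomial,
$$
|g^{(j)}|\le(8\gamma)^{j/2}\,\mathbb E|\mathrm{He}_j(Z)|\le(8\gamma)^{j/2}\sqrt{j!}.
$$
Therefore $|(\partial_a+\mathrm i\partial_b)^{2j}[g(x_a)g(x_b)]|\le(32\gamma)^j\sqrt{(2j)!}$. Since $j!\le\sqrt{(2j)!}$, Lemma 8 yields
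$$
|\Psi|\le\sum_{j\le N}|P_j|(32\gamma)^j\le e^{CN/\theta},\qquad N\le C\theta^{-2}\Lambda L\le C\theta^{-6}\Lambda\log(D/\varepsilon).
$$
This proves Lemma 4.

*Estimation.* Let $M\ge1$ be the bound on $|\Psi|$. Let $S_0$ be the set of other neighbors of $a$ and $b$ in the union graph, so that $|S_0|\le2D$. Suppose $U\supseteq S_0$ and $|U|\le4D$. By Lemma 4 and independence, $\hat\alpha(U)$ and $\hat\nu(U)$ have bias at most $2(\varepsilon/20)+2(\varepsilon/20)^2\le\varepsilon/6$.

Changing one observation changes either statistic by at most $12M^2/n$. There are at most $p^{4D+2}$ triples $(a,b,U)$. By McDiarmid's inequality, all these statistics are within $\varepsilon/3$ of their targets, except with probability
$$
4p^{4D+2}\exp(-cn\varepsilon^2/M^4)\le\delta .
$$
On that event, the criterion in (3) is at most $2\varepsilon/3$ at $S_0$, and hence at $\hat S$. Taking $S'=S_0$,
$$
|\hat\alpha(\hat S)-\alpha_{ab}|\le|\hat\alpha(\hat S)-\hat\alpha(\hat S\cup S_0)|+\varepsilon/3\le\varepsilon .
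$$
The argument for $\hat\nu_{ab}$ is identical. ∎

### 6.5 Proof of Lemma 6

In this proof, constants may also depend on $\eta$. Let $M=\sup|\psi|$.

**Reduction to three nodes.** By averaging, we may assume that $\psi$ is even in each coordinate and symmetric in $x_3,\dots,x_k$. Let $\lambda_3,\dots,\lambda_k$ be independent and uniform on $[1,\kappa]$. Given these, let $X_c\sim\mathcal N(0,1/\lambda_c)$ independently. Put
$$
\psi_2(x_1,x_2)=\mathbb E\,\psi(x_1,x_2,X_3,\dots,X_k),\qquad
\psi_3(x_1,x_2,x_3)=\mathbb E\,\psi(x_1,x_2,x_3,X_4,\dots,X_k),
$$
the latter when $k\ge3$. Both are bounded by $M$ and satisfy the hypothesis of the lemma, on $\mathcal A_2$ and $\mathcal A_3$ respectively.

Fix a diagonal $K\in\mathcal A_2$. The variable $Y=\mathbb E_{K\oplus\operatorname{diag}(\lambda)}\psi$ is symmetric in the $\lambda_c$ and bounded by $1$. The variables $\mathbb E[Y\mid\lambda_c]-\mathbb EY$ are its projections on mutually orthogonal subspaces, so each has variance at most $1/(k-2)$. Thus
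$$
\int_1^\kappa|\mathbb E_{K\oplus\lambda}(\psi_3-\psi_2)|\,d\lambda\le2R(k-2)^{-1/2}.\tag{5}
$$

**The wave equation.** For a bounded $f$ on $\mathbb R^j$, define
$$
u_f(\Omega)=(\det\Omega)^{-1/2}\,\mathbb E_\Omega f=(2\pi)^{-j/2}\int f(x)e^{-x^\top\Omega x/2}dx .
$$
Regard it as a function of $(s,t,y)=(\omega_{aa},\omega_{bb},\omega_{ab})$ for any pair $a\ne b$, with the other entries fixed. Differentiation under the integral gives
$$
u_{yy}=4u_{st}.\tag{6}
$$
Averages of translates of $u_f$ also solve (6). Below we write the diagonal of $\Omega$ as $\frac{1+\kappa}2+s$, with $s\in\mathbb R^j$.

Take $\beta=(1-\eta/2)\pi/2$ in Lemma 9, and let $c_\beta$ be the constant there. Choose a constant $C_0\ge2$ with $c_\beta e^{\beta C_0}\ge20$. Set
$$
y_*=\sqrt{\kappa\theta},\qquad L_2=C_0y_*,\qquad L_1=R-2L_2-3y_*,\qquad\Gamma=c_\beta e^{2\beta L_1/\theta}.
$$
For small $\theta$ we have $2\theta\le y_*\le1$ and $L_1\geq\theta$. Also
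$$
\log\Gamma=(1-\eta/2)\log\Lambda-O(\theta^{-1/2}).\tag{7}
$$
Every matrix used below has $\|s\|_\infty\le L_1+2L_2+y_*$ and off-diagonal entries of magnitude at most $y_*$. Its eigenvalues therefore lie in $[1,\kappa]$.

We show that $M\le e^{m\Gamma}$ is impossible in each of three cases:

- (a) $m=1$;
- (b) $m=\frac1{14}\log(1/\varepsilon_1)$, provided $m\ge\log(1/\theta)$;
- (c) $m=\frac1{36}\log k$, provided $m\ge\log(1/\theta)$.

Together these give $\log M\ge\Gamma\log(k/\varepsilon_1)/(50\log(1/\theta))$. By (7), this proves the lemma. So suppose that $m\geq1$ and $M\le e^{m\Gamma}$.

**A bound inside the gap.** Let $\rho_1=\rho_{m,\theta/2,L_1}$ and $\rho_2=\rho_{m,y_*,L_2}$ be the densities of Lemma 9. A bar denotes averaging over independent $\rho_1$-distributed shifts of all diagonal entries.

Consider a solution $u$ of (6) that is even in $y$ and bounded by $M$. Suppose that $|u|\le2$ when $y=0$ and when $\theta\le|y|\le y_*$. Then
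$$
|\bar u|\le Ce^{6m}\qquad\text{for all }|y|\le y_*.\tag{8}
$$
For $0\le y\le\theta/2$, this is Lemma 9 with $y_0=0$ and $z=y$. For $\theta/2\le y\le\theta$, use $y_0=y+\theta/2$ and $z=\theta/2$. That bounds $\bar u(y)+\bar u(y+\theta)$, whose second term has magnitude at most $2$.

In particular, (8) holds for $u_2=u_{\psi_2}$ on $2\times2$ matrices whenever $\|s\|_\infty\le2L_2+y_*$.

**Case (a).** Take a smooth density $\rho$ supported in $[-y_*,y_*]$ with $\|\rho'\|_1\le C/y_*$. Put
$$
W(y)=\iint\rho(s_1)\rho(s_2)\,\bar u_2(s,y)\,ds .
$$
The function $W$ is even. By (6), integration by parts and (8), $|W''|\le C/y_*^2$. Hence $|W(\theta)-W(0)|\le C\theta$. On the other hand, the hypothesis gives $u_2(s,\theta)-u_2(s,0)\ge1/(2\kappa)$ pointwise. This is a contradiction for small $\theta$.

**Case (b).** Here $|\bar u_2(\cdot,0)|\le\varepsilon_1=e^{-14m}$. Apply Lemma 9 to $\bar u_2$, with density $\rho_2$, $y_0=0$ and $z=\theta$. By (8), an average of $u_2(\cdot,\theta)$ is at most
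$$
Ce^{6m}\big(e^{-14m}+e^{-20m}e^{6m}\big)\le C\theta^8 .
$$
But $u_2(\cdot,\theta)\ge3/(4\kappa)$ pointwise, again a contradiction.

**Case (c).** Consider $3\times3$ matrices with $\omega_{12}=0$, $\omega_{13}=y$ and $\omega_{23}=y'$. Let $V(s;y,y')=u_{\psi_3-\psi_2}(\Omega)$. Changing the sign of $x_1$ or $x_2$ shows that $V$ is even in $y$ and in $y'$. We claim that
$$
|\bar V(s;y,y')|\le Ce^{6m}\quad\text{if }\|s\|_\infty\le2L_2,\ \ |y|,|y'|\le y_*,\ \text{ and either }y'=0\text{ or }y=y_*.\tag{9}
$$

For the term $\psi_3$, apply (8) to the pair $(1,3)$ when $y'=0$, and to the pair $(2,3)$ when $y=y_*$.

The term $\psi_2$ equals $\omega_{33}^{-1/2}u_2(K)$, where $K$ is the marginal precision matrix
$$
K=\begin{pmatrix}\omega_{11}-y^2/\omega_{33}&-yy'/\omega_{33}\\-yy'/\omega_{33}&\omega_{22}-y'^2/\omega_{33}\end{pmatrix}.
$$
For fixed $\omega_{33}$, averaging over $\omega_{11}$ and $\omega_{22}$ produces $\bar u_2$, at a point where (8) applies. This proves (9).

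Since $\sup\rho_1\le2e^{3m}/\theta$, inequality (5) gives
$$
|\bar V(s;0,0)|\le Ce^{3m}\theta^{-1}k^{-1/2}\le Ce^{-14m}.
$$
Let $V_1$ be $\bar V$ averaged over $\rho_2$-shifts of $s_1$ and $s_3$. Lemma 9 for the pair $(1,3)$, together with (9), gives
$$
|V_1(s;y_*,0)|\le Ce^{-8m}\qquad\text{for }\|s\|_\infty\le L_2 .
$$
Let $V_2$ be $V_1$ averaged over $\rho_2$-shifts of $s_2$ and $s_3$. Lemma 9 for the pair $(2,3)$, together with (9), gives
$$
|V_2(0;y_*,y_*)|\le Ce^{6m}\big(e^{-8m}+e^{-14m}\big)\le C\theta^2 .
$$

At $y=y'=y_*$, however, $\Omega$ lies in $\mathcal A_3$ and has no edge $(1,2)$. Its marginal $K$ lies in $\mathcal A_2$ and has that edge, because $y_*^2/\omega_{33}\ge\theta$. So $\mathbb E_\Omega\psi_3\le1/4$ and $\mathbb E_\Omega\psi_2\ge3/4$. Hence $V(\cdot\,;y_*,y_*)\le-\frac12\kappa^{-3/2}$ pointwise, a contradiction. ∎

### 6.6 Proof of Theorem 7

The upper bounds follow from Theorem 5. For the lower bound on activities we allow any $\varepsilon\le1/16$. Put
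$$
k=D+1,\qquad\varepsilon_1=4\varepsilon,\qquad M=(k/\varepsilon_1)^{\Lambda^{1-\eta/2}}.
$$

**Two priors.** By Lemma 6, the convex set $\{\Omega\mapsto\mathbb E_\Omega\psi:\sup|\psi|\le M\}$ misses the ball of radius $\varepsilon_1$ around $\chi_{12}$ in $C(\mathcal A_k)$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma=\sigma_+-\sigma_-$ of total variation norm $1$ with
$$
\int\chi_{12}\,d\sigma\ge\varepsilon_1+M\Big\|\int\phi_\Omega\,d\sigma\Big\|_1 .
$$
In particular, $\|\int\phi_\Omega\,d\sigma\|_1\le1/M$ and $|\sigma(\mathcal A_k)|\le1/M$. Complete $\sigma_\pm$ to probability measures $\mu_\pm$ by adding mass at the identity matrix. The two priors give the edge $(1,2)$ probabilities that differ by at least $4\varepsilon$. Their mixtures are within total variation distance $1/M$.

**Independent copies.** Form $q=\lfloor p/k\rfloor$ disjoint groups of $k$ nodes, and leave the remaining nodes isolated with unit variance. Give each group an independent fair sign. At each time, draw the group's precision matrix independently from $\mu_+$ or $\mu_-$, according to its sign. Every realization satisfies A1–A3.

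Take $n=\lfloor M\log(2q)/20\rfloor$. The Bayes error for one sign is at least
$$
\tfrac12(1-1/M)^n\ge\tfrac12(2q)^{-1/10}.
$$
By independence, no procedure finds all signs with probability above $\exp\{-\frac q2(2q)^{-1/10}\}<0.63$.

For small $\theta$ we have $M\varepsilon^2\ge120$. By Hoeffding's inequality, the activity of the first pair in every group differs from its mean by less than $\varepsilon$, except with probability $2qe^{-2n\varepsilon^2}\le0.1$. On that event, an $\varepsilon$-accurate estimator reveals all signs. Its success probability is therefore below $3/4$, and so $n^*>n$.

Finally, $\log p\le k\log(2q)$ and $k/\varepsilon_1\ge(D/\varepsilon)^{1/2}$. For small $\theta$,
$$
n^*\ge\frac{M\log p}{20k}\ge(D/\varepsilon)^{\Lambda^{1-\eta}}\log p .
$$

**Jump rates.** Insert a simulated $\mathcal N(0,I)$ vector before, between and after the $n$ observations. The new series satisfies A1–A3 and has jump rates $2n\alpha_{ab}/(2n+1)$. Estimating these within $\varepsilon$ estimates the activities within $3\varepsilon/2\le1/16$. The bound just proved, applied with $\eta/2$, completes the proof. ∎

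## Appendix

### Technical results

**Lemma 8.** *For every $L\ge1$ there are an integer $N\le C\theta^{-2}\Lambda L$ and a polynomial $P$ of degree at most $N$ that satisfies (2) and $\max_j|P_j|\le e^{CN}$.*

*Proof.* Let $h=\theta/2-2\theta^2\ge\theta/4$. For $A\ge1$, put
$$
E(z)=\exp\{A\cosh(\pi z/2h)\},\qquad J=\int_{-\mathrm ih}^{\mathrm ih}E(z)\,dz .
$$
Then $|E|=1$ on the lines $\operatorname{Im}z=\pm h$. Since $E(\mathrm iy)$ is positive, and at least $e^{A/2}$ for $|y|\le2h/3$, we have $|J|\ge\theta e^{A/2}/3$.

Cut the disc $|w|\le R+\theta$ into five pieces along the four chords $|\operatorname{Im}w|\in\{2\theta^2,\theta-2\theta^2\}$. Define $\Phi=0$ on the middle piece and $\Phi=1$ on the two outer pieces. On the upper of the two remaining strips, set
$$
\Phi(w)=\frac1J\int_{-\mathrm ih}^{w-\mathrm i\theta/2}E(z)\,dz .
$$
On the lower strip, set $\Phi(w)=\Phi(-w)$.

The function $\Phi$ is holomorphic on each piece, and its jumps across the chords are at most $(R+\theta)/|J|$. Also $|\Phi|\le e^{CA\Lambda}$, because $\pi(R+\theta)/(2h)\le\pi R/\theta+C$. The function
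$$
F(w)=\frac1{2\pi\mathrm i}\oint_{|z|=R+\theta}\frac{\Phi(z)}{z-w}\,dz
$$
is holomorphic in the open disc. Adding Cauchy's formulas for the five pieces shows that $F-\Phi$ is, up to sign, the Cauchy integral of the jumps along the chords. The points $w'$ in (2) are at distance at least $\theta^2$ from the chords. At these points $\Phi$ equals the required indicator, and
$$
|F-\Phi|\le C\theta^{-3}e^{-A/2}.
$$

The $j$-th Taylor coefficient of $F$ has modulus at most $e^{CA\Lambda}(R+\theta)^{-j}$. Let $P$ be the Taylor polynomial of degree $N$. On $|w|\le R+\theta^2$,
$$
|F-P|\le C\theta^{-1}e^{CA\Lambda-c\theta N}.
$$
Take $A=C_1L/\theta$ and $N=\lceil C_2A\Lambda/\theta\rceil$, with $C_1$ and $C_2$ large. ∎

**Lemma 9.** *Let $0<\beta<\pi/2$. There are $c_\beta,C_\beta>0$ with the following property. For $m\ge1$, $h>0$ and $L\ge2h$, there is a probability density $\rho=\rho_{m,h,L}\le e^{3m}/h$ on $[-L,L]$ such that, for $0\le z\le h$, every smooth solution $u$ of (6) on $[-L,L]^2\times[y_0-z,y_0+z]$ satisfies*
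$$
\Big|\iint\rho(s)\rho(t)\,\frac{u(s,t,y_0+z)+u(s,t,y_0-z)}2\,ds\,dt\Big|
\le C_\beta e^{6m}\Big(\sup|u(\cdot,\cdot,y_0)|+\exp\big(-c_\beta m\,e^{\beta L/h}\big)\sup|u|\Big).
$$

*Proof.* Equation (6) is invariant under scaling, so take $h=1$. Constants in this proof depend only on $\beta$.

Let $f(s)=\exp(-m\cosh\beta s)$. Let $\xi$ be a smooth cutoff with values in $[0,1]$ that equals $1$ on $[1-L,L-1]$, is supported in $(-L,L)$ and satisfies $|\xi'|\le2$. Put $\rho=\xi f/\int\xi f$. Since $\cosh\beta<3$, we have $\int\xi f\ge e^{-3m}$.

Let $(n_1,n_2,n_3)$ be uniform on the unit sphere and $\zeta=n_1+\mathrm in_2$. Then $\mathbb E\zeta^j\bar\zeta^l=0$ for $j\ne l$, and $\mathbb E|\zeta|^{2j}=4^j(j!)^2/(2j+1)!$. Taylor expansion gives a complex form of Kirchhoff's formula,
$$
Q(s,t,y):=y\,\mathbb E\big[f(s+y\zeta)f(t+y\bar\zeta)\big]=\sum_{j\ge0}\frac{4^jy^{2j+1}}{(2j+1)!}f^{(j)}(s)f^{(j)}(t).
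$$
So $Q$ solves (6), with $Q=0$ and $Q_y=f(s)f(t)$ at $y=0$.

Choose $r_0>1$ with $\beta r_0<\pi/2$. For real $s$ and complex $|v|\le r_0$, we have $\operatorname{Re}\cosh\beta(s+v)\ge ce^{\beta|s|}$. By Cauchy's inequality, for $0\le y\le1$,
$$
|Q|+|Q_s|+|Q_t|+|Q_y|\le C\exp\{-cm(e^{\beta|s|}+e^{\beta|t|})\}.\tag{10}
$$

Suppress the arguments $(s,t)$. Put $\Xi=\xi(s)\xi(t)$ and $\tilde u(y)=\frac12\{u(y_0+y)+u(y_0-y)\}$, and define
$$
I(y)=\iint\Xi\,\big\{Q_y(z-y)\,\tilde u(y)+Q(z-y)\,\tilde u_y(y)\big\}\,ds\,dt .
$$
Then $I(z)=\iint\Xi\,f(s)f(t)\,\tilde u(z)$. Since $\tilde u_y(0)=0$, (10) gives $|I(0)|\le C\sup|u(\cdot,\cdot,y_0)|$.

Using (6) for $Q$ and $\tilde u$, and integrating by parts,
$$
I'(y)=4\iint\big\{(\Xi Q)_{st}-\Xi Q_{st}\big\}(z-y)\;\tilde u(y)\,ds\,dt .
$$
The expression in braces involves only $Q$, $Q_s$ and $Q_t$. It vanishes unless $\max(|s|,|t|)\ge L-1$. By (10),
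$$
|I'(y)|\le C\exp(-c_\beta m\,e^{\beta L})\sup|u| .
$$
Integrate over $[0,z]$ and divide by $(\int\xi f)^2\ge e^{-6m}$. ∎

### A collection of known results

We use McDiarmid's inequality. If changing any one of $n$ independent arguments changes $F$ by at most $b$, then $\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\{-2t^2/(nb^2)\}$. Hoeffding's inequality is the special case of an average of bounded variables.
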